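# A Short Proof of the Sample Complexity of Social Media Auditing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huleihel and Refael reduce the auditing of algorithmic filtering to a tolerant test on the average distance between pairs of Markov chains. Their main theorem bounds the required observation time by a cover time. We give a short proof that uses one unweighted statistic, with no Poissonization and no separation into regimes. The printed bound needs a correction, because it improves with the number of users $U$ faster than any test can. We prove the theorem with the sample complexity of testing one pair of $n$-state distributions. This recovers the printed bound for all $U\le(n/\log n)^{2/3}$, and for every $U$ unless the tolerance is very small. A lower bound shows that the exponent $2/3$ cannot be raised.

## 1 Introduction

A social media platform decides what its users see, and an auditor may wish to check these decisions without access to the filtering algorithm. In the model of Huleihel and Refael [HR24], each user has a filtered feed and a reference feed, both Markovian. The auditor must decide whether the two transition matrices are close on average over the users.

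The main result of [HR24] is its Theorem 5 (we use the arXiv numbering). It says that the auditor needs to watch only until every state has appeared $\bar m$ times, up to a logarithmic factor. Here $\bar m$ is the sample complexity of an i.i.d. tolerant tester, supplied by [HR24, Theorem 4], and most of the proof is spent on that tester. This paper asks: *how little is needed to prove the whole guarantee, including the i.i.d. tester?*

### 1.1 Related Work

The model of [HR24] builds on that of Cen and Shah [CS21]. Its tester adapts the weighted $\chi^2$-type statistic of Canonne, Jain, Kamath and Li [CJKL22]. Both analyses Poissonize, estimate weights from a second sample, and treat $m\le n$ and $m\ge n$ separately. Both rest on technical moment bounds for the weights [CJKL22, Lemma 2.5]. We know of no other proof of the auditing theorem.

The statistic we use is due to Diakonikolas, Gouleakis, Kane, Peebles and Price [DGK+21], who combined it with McDiarmid's inequality for non-tolerant testing. The lower bound on its mean in our Lemma 7 is known up to constants. It was proved for Poisson counts in [DGK+21]. Canonne and Sun [CaS22] proved it for binomial counts by estimating a Fourier integral in three cases, and Kim [Kim26] removed their restriction on the probabilities. We have not compared our derivation with the one in Kim's appendix. The good tolerance of $\ell_1$ statistics is known in the Gaussian model; see [KMWB25] and the work of Ingster discussed there.

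Several other ideas are borrowed:

- Identity (5) is the classical relation between the energy and Cramér distances [SR13].
- Successor lists appear in [Bil61] and were used for testing in [DDG18].
- The cover time reduction and its block argument follow [CDL21, HR24].
- Our lower bound adapts the heavy and light symbols of [BFR+13, DK16].

### 1.2 Main Contributions

#### 1.2.1 Conceptual Contributions

**What can be proved.** The proof of [HR24, Theorem 5] assumes that if the users' worst rows are far on average, then one common row is far on average. This fails when the worst row varies with the user. If $U=n$ and the chains of user $u$ differ only in row $u$, the two quantities differ by a factor of $n$.

The gap affects the statement. The theorem speaks of a tester for $n$-state distributions, but the preceding text takes $\bar m$ from a tester that pools all $U$ users. With the pooled value the theorem is false in general, and the last term of [HR24, Theorem 4] is also too small (Proposition 5).

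We therefore prove the theorem with the single-pair value of $\bar m$ (Theorem 2), and recover the printed value in the ranges of Corollary 3. We also prove it for an arbitrary single-pair tester, at the cost of halving $\varepsilon_2$ (Proposition 4).

#### 1.2.2 Technical Contributions

The difference between two binomial tail functions is a multiple of a probability mass function with small variance. This one observation bounds the mean of the statistic from both sides, and the upper bound is what makes the test tolerant. The statistic is also sub-Gaussian. We can thus maximize it over rows and average it over users, exactly as the auditor's metric does with the true distances.

Sections 4.1 and 4.2 contain the entire proof of the main theorem. The appendix serves only to show that the correction is necessary.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless marked otherwise, and $\mathcal O(\cdot)$ hides absolute constants. Throughout,
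$$n\ge2,\qquad 0<\delta\le\tfrac12,\qquad 0<\varepsilon_2\le1,\qquad 0\le\varepsilon_1\le\varepsilon_2/48 .$$
The last condition is the hypothesis $\varepsilon_1\le c\varepsilon_2$ of [HR24], with an explicit constant.

## 2 Framework: Setup and Goal

### 2.1 The setup

User $u\in[U]$ has two unknown irreducible transition matrices on $[n]$, a reference matrix $\mathsf P_u$ and a filtered matrix $\mathsf Q_u$. For each matrix, the auditor observes $M$ trajectories of length $T$. All trajectories are independent, and their initial states are arbitrary.

### 2.2 Auditor's goal

Define
$$d_u=\max_{i\in[n]}\|\mathsf P_u(i,\cdot)-\mathsf Q_u(i,\cdot)\|_1,\qquad \mathbb V=\frac1U\sum_{u=1}^U d_u .$$

**Problem 1 (Auditor testing).** With probability at least $1-\delta$, answer YES if $\mathbb V\le\varepsilon_1$ and NO if $\mathbb V\ge\varepsilon_2$.

### 2.3 Auxiliary definitions and lemmas

Run $M$ independent trajectories of a chain $\mathsf W$ until they have jointly visited every state at least $k$ times. The expected duration, maximized over initial states, is denoted by $t^{(k)}_{\rm cov}(M;\mathsf W)$. Restarting shows that $t^{(Ck)}_{\rm cov}\le C\,t^{(k)}_{\rm cov}$ for every positive integer $C$. Constant factors in $k$ therefore do not matter.

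For each chain and state $i$, the *successor list* of $i$ records the states that immediately follow visits to $i$. It is ordered by time and then by trajectory index.

Besides elementary inequalities, the upper bounds use one standard result [McD89]; see also the proof of [BLM13, Theorem 6.2].

**McDiarmid's inequality.** Let $f$ be a function of independent random variables that changes by at most $c_j$ when the $j$th variable changes. Then $\mathbb E e^{\lambda(f-\mathbb Ef)}\le\exp(\lambda^2\sum_jc_j^2/8)$ for all real $\lambda$.

## 3 Main Results

### 3.1 Warm up: Testing a family of discrete distributions

**Problem 2 (Sum closeness testing).** Independent samples are given from distributions $P_u,Q_u$ on $[n]$, for $u\in[U]$. With probability at least $1-\delta$, answer YES if $\frac1U\sum_u\|P_u-Q_u\|_1\le\varepsilon_1$ and NO if this average is at least $\varepsilon_2$.

For one pair $(P,Q)$, take two sets of $m$ samples from each distribution. Let $\hat P,\hat P',\hat Q,\hat Q'$ be the four empirical distributions. The statistic of [DGK+21] is
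$$Z=\tfrac12\Big(\|\hat P-\hat Q\|_1+\|\hat P'-\hat Q'\|_1-\|\hat P-\hat P'\|_1-\|\hat Q-\hat Q'\|_1\Big).\tag{1}$$
Put
$$s=\frac nm+\sqrt{\frac nm},\qquad \varphi(x)=\frac{x^2}{8(x+s)},\qquad \gamma=\varphi(\varepsilon_2).$$
The function $\varphi$ is increasing and convex on $[0,\infty)$.

> **Algorithm 1.** Compute the statistic $Z_u$ of each pair. Return YES if $\frac1U\sum_uZ_u<\frac34\gamma$, and NO otherwise.

**Theorem 1 (Sample complexity, i.i.d. pairs).** *Let $L=\log(1/\delta)/U$. Algorithm 1 solves Problem 2 with*
$$m=m_U(\delta):=\left\lceil10^5\left(\frac{L+\sqrt{nL}}{\varepsilon_2^2}+n\frac{\varepsilon_1^2}{\varepsilon_2^4}+n\frac{\varepsilon_1}{\varepsilon_2^2}+\frac{n^{2/3}L^{1/3}}{\varepsilon_2^{4/3}}\right)\right\rceil.\tag{2}$$

For comparison, the bound printed in [HR24, Theorem 4] is a constant times
$$m_{\rm HR}(\delta)=\sqrt{\frac{n}{\varepsilon_2^4\delta U}}+n\frac{\varepsilon_1^2}{\varepsilon_2^4}+n\frac{\varepsilon_1}{\varepsilon_2^2}+\frac{n^{2/3}}{U\varepsilon_2^{4/3}}.\tag{3}$$
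Since $\log(1/\delta)\le\delta^{-1/2}$, the first term in (2) is at most twice the first term in (3). The middle terms agree. The last term of (3) is the one that needs correcting.

### 3.2 Filtered vs. reference auditing

Let $\bar m=m_1(\delta/4n)$ be the value of (2) for one pair of distributions and error probability $\delta/4n$. Define $Z$ and $\gamma$ with $m=\bar m$.

> **Algorithm 2.** If some successor list has fewer than $2\bar m$ entries, return NO. Otherwise compute $Z_{u,i}$ by (1) from the first $2\bar m$ successors of $i$ under $\mathsf P_u$ and under $\mathsf Q_u$. Return YES if
> $$S:=\frac1U\sum_u\max_iZ_{u,i}<\tfrac34\gamma,$$
> and NO otherwise.

**Theorem 2 (Sample complexity, auditing).** *For all $U,M\ge1$, Algorithm 2 solves Problem 1 with*
$$T=\mathcal O\left(\max_{u\in[U]}\ \max_{\mathsf W\in\{\mathsf P_u,\mathsf Q_u\}}t^{(\bar m)}_{\rm cov}(M;\mathsf W)\,\log\frac U\delta\right).\tag{4}$$

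The printed theorem is (4) with $\bar m$ of order $m_{\rm HR}(\delta/4n)$.

**Corollary 3 (The printed bound).** *The printed bound holds whenever*
$$U\le(n/\log n)^{2/3}\qquad\text{or}\qquad\varepsilon_1\ge\big(\log(4n/\delta)/n\big)^{1/3}.$$
*In particular, for fixed $\varepsilon_1>0$, $\varepsilon_2$ and $\delta$, it holds for all large $n$ and every $U$.*

**Proof.** Let $\ell=\log(4n/\delta)$ and $A=\ell+\sqrt{n\ell}+n^{2/3}\ell^{1/3}$. By (2) and (3), it suffices to show $A=\mathcal O(n/\sqrt{\delta U}+n\varepsilon_1)$. Since $\ell=\mathcal O(\delta^{-1/2}\log n)$, we have $A=\mathcal O(\delta^{-1/2}n^{2/3}\log^{1/3}n)$. This settles the first case. In the second case $\ell\le n\varepsilon_1^3$, so $A\le3n\varepsilon_1$. ∎

The reduction also works with any other single-pair tester.

**Proposition 4 (Arbitrary testers).** *Suppose that a tester uses $k$ samples from each of two distributions on $[n]$, and distinguishes $\ell_1$ distance at most $\varepsilon_1$ from distance at least $\varepsilon_2/2$ with error at most $\delta/4n$. Then Problem 1 can be solved within the bound (4), with $k$ in place of $\bar m$. Here only $\varepsilon_1<\varepsilon_2/2$ is required.*

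Halving $\varepsilon_2$ changes bounds such as (2) and (3) by a constant factor. The next result shows that some restriction in Corollary 3 is unavoidable.

**Proposition 5 (Limits of pooling users).** *Let $\varepsilon_2=\delta=1/4$, let $n$ be sufficiently large, and let $U\le n$. For every admissible $\varepsilon_1$:*

*(a) Problem 2 requires more than $n^{2/3}/(200\,U^{1/3})$ samples per distribution.*

*(b) Problem 1 with $M=1$ requires $T>n^{5/3}/10^4$, even if all transition probabilities are at least $1/(5n)$.*

To see the consequences, take $\varepsilon_1=1/n$. At $U=n$, formula (3) is $\mathcal O(1)$, which contradicts (a).

For the chains in (b), coupon collecting gives $t^{(k)}_{\rm cov}=\mathcal O(kn\log n)$. The printed theorem would then give $T=\mathcal O(n^2\log^2n/\sqrt U)$, which contradicts (b) for $n^{2/3}\log^5n\le U\le n$. The corrected pooled value $m_U(\delta/4n)$ fails too, since at $U=n$ it would give $T=\mathcal O(n^{4/3}\log^3n)$.

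For the same chains, Theorem 2 gives $T=\mathcal O(n^{5/3}\log^3n)$. This is optimal up to logarithmic factors.

### 3.3 Counterfactual regulation

Let $\mathcal U$ be a set of pairs of distinct users whose filtered feeds should be similar. Define
$$\mathbb V_{\rm cu}=\frac1{|\mathcal U|}\sum_{(u,v)\in\mathcal U}\max_i\|\mathsf Q_u(i,\cdot)-\mathsf Q_v(i,\cdot)\|_1 .$$

**Theorem 6 (Sample complexity, counterfactual auditing).** *Applied to the pairs $(\mathsf Q_u,\mathsf Q_v)$, Algorithm 2 distinguishes $\mathbb V_{\rm cu}\le\varepsilon_1$ from $\mathbb V_{\rm cu}\ge\varepsilon_2$ with probability at least $1-\delta$, using*
$$T=\mathcal O\left(\max_{(u,v)\in\mathcal U}\ \max_{\mathsf W\in\{\mathsf Q_u,\mathsf Q_v\}}t^{(\bar m)}_{\rm cov}(M;\mathsf W)\,\log\frac{|\mathcal U|}\delta\right).$$

The proof of Theorem 2 never uses independence between different pairs. It therefore proves Theorem 6 as well, even when pairs share users.

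## 4 Proofs

### 4.1 Proof of Theorem 1

#### 4.1.1 Auxiliary Results

**Lemma 7.** *Let $m\ge1$ and $d=\|P-Q\|_1$. Then*
$$\varphi(d)\le\mathbb EZ\le d,\qquad\text{and}\qquad\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{2\lambda^2/m}\quad\text{for all }\lambda\in\mathbb R.$$

**Proof.** Changing one of the $4m$ samples changes $Z$ by at most $2/m$. The second claim is therefore McDiarmid's inequality.

Let $F_x(k)=\Pr(\mathrm{Bin}(m,x)>k)$. Nonnegative integers $a,b$ satisfy $|a-b|=\sum_{k\ge0}(\mathbf 1_{a>k}-\mathbf 1_{b>k})^2$. Hence independent $\mathrm{Bin}(m,x)$ and $\mathrm{Bin}(m,y)$ variables have expected distance $\sum_k(F_x+F_y-2F_xF_y)(k)$. Apply this to the counts of each symbol $j$ in (1). The linear terms cancel, leaving
$$m\,\mathbb EZ=\sum_{j=1}^n\sum_{k\ge0}h_j(k)^2,\qquad h_j(k):=|F_{P(j)}(k)-F_{Q(j)}(k)|.\tag{5}$$

Differentiating the binomial sum gives $\partial_xF_x(k)=m\Pr(\mathrm{Bin}(m-1,x)=k)$. Integrating between $P(j)$ and $Q(j)$, we obtain
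$$h_j(k)=\Delta_j\Pr(K_j=k),\qquad\Delta_j:=m|P(j)-Q(j)|,\tag{6}$$
where $K_j\sim\mathrm{Bin}(m-1,X_j)$ and $X_j$ is uniform between $P(j)$ and $Q(j)$. Since $h_j\le1$, the sum in (5) is at most $\sum_j\Delta_j=md$. This is the upper bound.

For the lower bound, the law of total variance gives
$$\sigma_j^2:=\operatorname{Var}K_j\le m\,\frac{P(j)+Q(j)}2+\Delta_j^2 .$$
By Cauchy–Schwarz, $\sum_j\sigma_j\le\sqrt{mn}+md$. Let $I_j$ be the set of nonnegative integers within $2\sigma_j$ of $\mathbb EK_j$. Chebyshev's inequality gives $\Pr(K_j\in I_j)\ge3/4$, while
$$\sum_j|I_j|\le\sum_j(4\sigma_j+1)\le4m(d+s).$$
By (6), Cauchy–Schwarz and (5),
$$\Big(\tfrac34md\Big)^2\le\Big(\sum_j\sum_{k\in I_j}h_j(k)\Big)^2\le4m(d+s)\cdot m\,\mathbb EZ .$$
As $9/64>1/8$, this gives $\mathbb EZ\ge\varphi(d)$. ∎

#### 4.1.2 Proof of Theorem 1

By its definition,
$$\gamma\ge\frac1{24}\min\left\{\varepsilon_2,\ \varepsilon_2^2\,\frac mn,\ \varepsilon_2^2\sqrt{\frac mn}\right\}.$$
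We claim that
$$\gamma\ge2\varepsilon_1\qquad\text{and}\qquad m\gamma^2\ge128L.\tag{7}$$
The first inequality follows from $\varepsilon_1\le\varepsilon_2/48$ and the two middle terms of (2). The second follows from the first and last terms of (2), because $128\cdot24^2<10^5$.

Let $\bar Z=\frac1U\sum_uZ_u$. By Lemma 7 and (7), $\mathbb E\bar Z\le\gamma/2$ in the YES case. By Lemma 7 and Jensen's inequality, $\mathbb E\bar Z\ge\gamma$ in the NO case. An error thus requires a deviation of $\gamma/4$ in a specified direction.

Independence gives $\mathbb Ee^{\lambda(\bar Z-\mathbb E\bar Z)}\le e^{2\lambda^2/(mU)}$. Markov's inequality with $\lambda=\pm mU\gamma/16$ bounds the error probability by $e^{-mU\gamma^2/128}\le\delta$. ∎

### 4.2 Proof of Theorem 2

We generate the trajectories as follows. For each chain $\mathsf W$ and state $i$, independently draw an infinite i.i.d. list from $\mathsf W(i,\cdot)$. At each step, go through the $M$ trajectories of $\mathsf W$ in order, and move each to the first unused entry in the list of its current state.

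Every move uses a fresh sample from the correct row, so the trajectories have the required law. The observed successor lists are prefixes of the infinite lists.

**Lemma 8.** *Let $k\ge1$, let $t_*$ be the largest $t^{(k)}_{\rm cov}(M;\mathsf W)$ among the $2U$ chains, and let $r=\lceil2\log_2(4U/\delta)\rceil$. If $T>4r\lceil16t_*\rceil$, then with probability at least $1-\delta/2$ the first $2rk$ entries of every list are observed.*

**Proof.** Fix a chain, and consider the first $4r$ blocks of $\lceil16t_*\rceil$ consecutive times. Call a block bad if some state has fewer than $k$ visits in it. By the Markov property and Markov's inequality, each block is bad with probability at most $1/16$, whatever happened before it.

Hence $2r$ or more blocks are bad with probability at most $\binom{4r}{2r}16^{-2r}\le16^{-r}\le\delta/(4U)$. Otherwise every state is visited, and its successor observed, at least $2rk$ times. A union bound over the chains finishes the proof. ∎

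We now prove the theorem. Take $m=k=\bar m$, and define $Z_{u,i}$ and $S$ from the infinite lists. By Lemma 8, a horizon of order (4) lets Algorithm 2 compute $S$, except with probability $\delta/2$.

Lemma 7 gives $\varphi(d_u)\le\max_i\mathbb EZ_{u,i}\le d_u$. Averaging over $u$ and using the convexity of $\varphi$, we get
$$\varphi(\mathbb V)-\xi\le S\le\mathbb V+\xi,\qquad\xi:=\frac1U\sum_u\max_i|Z_{u,i}-\mathbb EZ_{u,i}| .$$
Here (7) holds with $L=\log(4n/\delta)$. Comparing $S$ with $\frac34\gamma$ therefore gives the right answer whenever $\xi<\gamma/4$.

By convexity of the exponential and Lemma 7, for $\lambda>0$,
$$\mathbb Ee^{\lambda\xi}\le\frac1U\sum_u\sum_i\mathbb Ee^{\lambda|Z_{u,i}-\mathbb EZ_{u,i}|}\le2n\,e^{2\lambda^2/m}.$$
Taking $\lambda=m\gamma/16$ yields $\Pr(\xi\ge\gamma/4)\le2n\,e^{-m\gamma^2/128}\le\delta/2$. The total error probability is at most $\delta$. ∎

### 4.3 Proof of Proposition 4

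By Lemma 8, the first $2rk$ entries of all lists are available, except with probability $\delta/2$. As before, we analyze the test on the infinite lists.

For $t\in[2U]$, *dilute* a list by independently replacing each entry with the symbol $1$, with probability $1-1/t$. Diluting two lists divides the distance between their distributions by exactly $t$. For each $(u,i,t)$, run the given tester on $2r$ disjoint groups of $k$ entries from the two diluted lists of state $i$ and user $u$. Take the majority verdict, breaking ties arbitrarily.

When the diluted pair satisfies the tester's promise, the verdict is wrong with probability at most $\binom{2r}r(\delta/4n)^r\le(\delta/n)^r$. So all such verdicts are right, except with probability
$$2nU^2(\delta/n)^r\le4U^2\delta\,2^{-r}\le\delta/2 .$$
Assume that they are.

Flag $(u,t)$ if the verdict is NO for some $i$. Then $(u,t)$ is unflagged when $d_u\le t\varepsilon_1$, and flagged when $d_u\ge t\varepsilon_2/2$. Answer NO exactly when there are more than $U$ flags.

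If $\mathbb V\le\varepsilon_1$, there are at most $\sum_ud_u/\varepsilon_1\le U$ flags, and none when $\varepsilon_1=0$. If $\mathbb V\ge\varepsilon_2$, then either some user has $2U$ flags, or there are at least $\sum_u\lfloor2d_u/\varepsilon_2\rfloor>2U-U=U$ flags. The answer is right in both cases. ∎

## 5 Conclusion and Future Research

The corrected auditing guarantee follows from identity (6), bounded differences and a block argument. The case $U=1$ of Theorem 1 also reproves the tolerant closeness upper bound of [CJKL22], with the dependence on $\delta$ found in [DGK+21].

Two questions remain. The first is the exact benefit of pooling users, especially when $U>n$. The second is whether the factor of two in Proposition 4 can be removed for every tester.

## Appendix A: Proof of Proposition 5

Set $\theta=(nU)^{-1/3}/100$ in part (a) and $\theta=n^{-1/3}/100$ in part (b). In both parts $\theta n\ge n^{1/3}/100$. Below, "with high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly in $U\le n$.

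**The two priors.** Draw weight vectors $a,b\in\mathbb R^n$ with i.i.d. coordinate pairs $(a_j,b_j)$. With probability $\theta$, a coordinate pair equals $(1,1)$. Otherwise:

- in a *fair* draw, it equals $(2\theta,2\theta)$;
- in a *biased* draw, it equals $(3\theta,\theta)$ or $(\theta,3\theta)$ with equal probability.

Normalizing $a$ and $b$ gives a pair of distributions. Part (a) uses one independent draw per user, and part (b) uses one per user and row.

Under the null prior all draws are fair, so all distances vanish. Under the alternative prior, all draws are biased in part (a). In part (b), each user has one biased row, chosen uniformly and independently.

By Chernoff's bound, with high probability every draw has at most $2\theta n$ coordinates equal to $(1,1)$, and every biased draw has at least $n/3$ coordinates of each unequal type. Then $\theta n\le\|a\|_1,\|b\|_1\le5\theta n$, so all probabilities are at least $1/(5n)$.

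In a biased draw, suppose by symmetry that $\|a\|_1\le\|b\|_1$. At each coordinate of type $(3\theta,\theta)$, the first distribution exceeds the second by at least $2\theta/\|b\|_1\ge2/(5n)$. Their $\ell_1$ distance is thus at least $2\cdot\frac n3\cdot\frac2{5n}>\frac14$. With high probability, then, the two priors produce valid YES and NO instances.

**The priors are hard to distinguish.** For every weight vector $w$, reveal a prefix of an i.i.d. list from $w/\|w\|_1$, of independent length $\mathrm{Poisson}(\|w\|_1)$. Given the weights, the symbol counts are independent $\mathrm{Poisson}(w_j)$ variables. Given the counts, the order is uniform under both priors. It therefore suffices to compare counts.

Let $\nu_0$ and $\nu_1$ be the laws of the two counts at one coordinate of a fair and a biased draw. Then $\nu_0(x,y)\ge\theta e^{-2}/(x!\,y!)$, and
$$\nu_1(x,y)-\nu_0(x,y)=(1-\theta)e^{-4\theta}\,\frac{\theta^{x+y}}{x!\,y!}\left(\frac{3^x+3^y}2-2^{x+y}\right).$$
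The bracket vanishes for $x+y\le1$, and its absolute value is always at most $3^{x+y}$. Hence
$$\chi^2(\nu_1\|\nu_0)\le\frac{e^2}\theta\sum_{l\ge2}\frac{(18\theta^2)^l}{l!}\le2400\,\theta^3 .$$

The quantity $1+\chi^2$ is multiplicative over independent coordinates. In part (a), the total divergence is therefore at most $e^{0.0024}-1<0.0025$.

In part (b), the same number bounds the divergence of one biased row. A user's likelihood ratio is the average of $n$ row likelihood ratios, which under the null are independent with mean one. Its variance is thus at most $0.0025/n$. The total divergence is at most $(1+0.0025/n)^U-1<0.01$.

In both parts, the laws of the revealed data are within total variation distance $\frac12\sqrt{0.01}=0.05$. The two error probabilities of any test on these data sum to at least $0.95$.

**The prefixes contain all the observations.** With high probability, every revealed prefix has length at least $\theta n/2$. In part (a), a tester using at most $\theta n/2$ samples per distribution could be run on the prefixes. Its errors would sum to at most $1/2+o(1)$, a contradiction. This proves (a).

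For (b), suppose that $T\le\theta n^2/100=n^{5/3}/10^4$. Generate the trajectories from the lists as in Section 4.2, starting at state $1$. The same contradiction follows once we show that, with high probability, no trajectory visits any state more than $\theta n/2$ times.

Condition on the locations of the biased rows, and let $(w_{ij})$ be the weight matrix of one chain. For fixed $i,k$, the products $w_{ij}w_{jk}$ with $j\notin\{i,k\}$ are independent. They lie in $[0,1]$ and have mean at most $9\theta^2$. Since $\theta^2n=n^{1/3}/10^4$, Chernoff's bound and a union bound give, with high probability,
$$\sum_jw_{ij}w_{jk}\le10\,\theta^2n\qquad\text{for all }i,k\text{ and all chains.}$$
Every row has total weight at least $\theta n$, so all two-step transition probabilities are at most $10/n$.

Given such weights, the number of visits to a fixed state at times $3,5,\dots$ is stochastically dominated by $\mathrm{Bin}(T,10/n)$. The same holds for times $4,6,\dots$. This binomial has mean at most $\theta n/10$, so it exceeds $\theta n/5$ with probability $e^{-\Omega(\theta n)}$. By a union bound, with high probability every trajectory visits every state at most $2+2\theta n/5\le\theta n/2$ times. This proves (b). ∎

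## References

[BFR+13] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing closeness of discrete distributions. *Journal of the ACM* 60(1), 2013.

[Bil61] P. Billingsley. Statistical methods in Markov chains. *Annals of Mathematical Statistics* 32(1), 1961.

[BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[CaS22] C. L. Canonne and Y. Sun. Optimal closeness testing of discrete distributions made (complex) simple. arXiv:2204.12640, 2022.

[CDL21] S. O. Chan, Q. Ding and S. H. Li. Learning and testing irreducible Markov chains via the $k$-cover time. *ALT*, 2021.

[CJKL22] C. L. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022. arXiv:2106.13414.

[CS21] S. H. Cen and D. Shah. Regulating algorithmic filtering on social media. *NeurIPS*, 2021.

[DDG18] C. Daskalakis, N. Dikkala and N. Gravin. Testing symmetric Markov chains from a single trajectory. *COLT*, 2018.

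[DGK+21] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles and E. Price. Optimal testing of discrete distributions with high probability. *STOC*, 2021. arXiv:2009.06540.

[DK16] I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

[HR24] W. Huleihel and Y. Refael. Mathematical framework for online social media auditing. *Journal of Machine Learning Research* 25(64):1–40, 2024. arXiv:2209.05550.

[Kim26] I. Kim. Sharp minimax rates for smooth two-sample testing under central differential privacy. arXiv:2607.23974, 2026.

[KMWB25] L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

[McD89] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[SR13] G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference* 143(8), 2013.
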